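# Exact minimax rates for smooth densities with shape-constrained heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a density on the line that lies in a weak or strong Besov class with indices $(\alpha,p)$ and whose tails, outside a non-degenerate interval, are $s$-monotone and dominated by a power law. When $s<\alpha$ and the radii of the class are large enough, we determine the order of the minimax risk, logarithms included, for every $\mathbb L^r$ loss with $1\le r<(2\alpha+1)/(1/p+\alpha(1/p-\alpha)_+)$. One wavelet estimator, which depends neither on the class nor on $r$, attains these rates for all $\alpha$ below the order of the wavelets. For $r=1$, this settles the two cases left open by Sart. The upper bounds also hold for a class of oscillating tails.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real random variables with common density $f$. We study the estimation of $f$ when it is smooth on $\mathbb R$ and its tails, which may decay as slowly as $|x|^{-1/\theta}$ with $\theta\in(0,1)$, obey a shape constraint.

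Heavy tails slow down the estimation of a smooth density. This is described, up to logarithms, in [JLL04, RBRTM11, GL14], and more precisely for the $\mathbb L^1$ loss in [Sar24b]. For shape constraints alone, see [Bir87, GW09, BHM22]. The two kinds of assumption were combined for the Hellinger loss in [Sar24a].

The closest work is [Sar24c]. Its Theorem 6 bounds the $\mathbb L^1$ risk of an adaptive estimator by a sum of two terms, when $f$ has Besov smoothness $\alpha$ and $s$-monotone tails with $s<\alpha$. The lower bounds of that paper leave two gaps. At a critical value $\theta_0$ of $\theta$, they miss a logarithmic factor. On the whole region where the second term dominates, they miss a factor $n^{\varepsilon}$, and they require wavelets whose order depends on $\varepsilon$.

We improve this theorem in three ways.

1. We extend it from $r=1$ to all $\mathbb L^r$ losses with
$$1\le r<\bar r=\frac{2\alpha+1}{1/p+\alpha(1/p-\alpha)_+},\tag{1}$$
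using one estimator for all of them. For $r=1$, (1) is the condition $\alpha>1/p-1$ of [Sar24c]. For $p=\infty$, it allows every finite $r$. The density need not be bounded.
2. We prove matching lower bounds for all these parameters, provided the radii are large enough and the two tails do not meet. Both gaps are thus closed: for $r=1$, the dependence on $n$ in Sart's upper bound is optimal everywhere.
3. We prove the upper bound on a larger class. Monotonicity is replaced by a condition on the variation of the tails, and weak Besov classes are allowed when $p=1$.

We also extend the rate of [Sar24c, Theorem 8], where $s\ge\alpha$, to the losses (1). Finally, we answer the question on a logarithmic exponent raised at the end of Section 4.2 of that paper. We do not treat $r\ge\bar r$. Large losses involve phenomena already present on a compact interval, see [DJKP96, Sar21].

Sections 2 and 3 define the estimator and the classes. The results are in Section 4 and the proofs in Sections 5 and 6.

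The letters $c,C$ denote positive constants depending only on the exponents, the wavelets and the constant $A$ of Section 3.2. Constants $C'$, and the meaning of "$n$ large", may also depend on the other parameters of the class, but not on $f$.

## 2. Estimation procedure

### 2.1. The wavelet expansion

Fix an integer $\tau\ge2$ and a compactly supported biorthogonal system [CDF92] with the following properties: $\phi=\mathbf 1_{[0,1)}$, the wavelet $\psi$ is bounded and orthogonal to polynomials of degree less than $\tau$, and the duals $\bar\phi,\bar\psi$ are of class $C^{\tau-1}$. The basis of [Sar24c] qualifies. Let $W$ be an integer such that the four functions vanish outside $(-W,W)$.

We always write $h=2^{-j}$, and $\psi_{jk}(x)=\psi(2^jx-k)$, with the same convention for the other three functions. Put
$$I_{jk}=[h(k-W),h(k+W)),\qquad d_{jk}=\frac1h\int f\psi_{jk},\qquad m_{jk}=\frac1h\int_{I_{jk}}f .$$
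Then $|d_{jk}|\le Cm_{jk}$ and, for every $j_0\in\mathbb Z$,
$$f=\sum_k\Big(2^{j_0}\int f\phi_{j_0k}\Big)\bar\phi_{j_0k}+\sum_{j\ge j_0}\sum_kd_{jk}\bar\psi_{jk}\quad\text{in }\mathbb L^1 .$$
Bounded overlap of the supports gives
$$\Big\|\sum_kx_k\bar\psi_{jk}\Big\|_r^r\le Ch\sum_k|x_k|^r.\tag{2}$$

### 2.2. Grouping the coefficients

We describe the procedure for $2n$ observations. Using it with $\lfloor n/2\rfloor$ in place of $n$ only changes the constants. Let
$$J=\lceil\log^2n\rceil,\qquad\Lambda=\lceil\log^3n\rceil .$$
For $|j|\le J$, let $N_{jk}$ be the number of points among $X_{n+1},\dots,X_{2n}$ that fall in $I_{jk}$. The index $(j,k)$ is *inactive* if $N_{jk}<\Lambda$. The other indices are grouped by level and by height $y\in2^{\mathbb Z}$:
$$G_{j,y}=\{k:\ N_{jk}\ge\Lambda,\ y/2<N_{jk}/(nh)\le y\}.$$
There are $O(\log^3n)$ non-empty groups. Each satisfies $|G_{j,y}|\le2Wn$, $nhy\ge1$ and $y\le2/h$. Its noise level is
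$$\sigma=\sigma_{j,y}=5\|\psi\|_\infty\sqrt{y/(nh)}.$$

### 2.3. Choosing the thresholds

Let $\hat d_{jk}=(nh)^{-1}\sum_{i\le n}\psi_{jk}(X_i)$. In a group $G=G_{j,y}$, let $\hat t$ be the smallest $t\in\{1,\dots,\Lambda-1\}$ such that
$$|\{k\in G:\ |\hat d_{jk}|>2t\sigma\}|>2(|G|e^{-t}+\Lambda),$$
and let $\hat t=\Lambda$ if there is none. Set $\tilde d_{jk}=\hat d_{jk}\mathbf 1\{|\hat d_{jk}|>2\hat t\sigma\}$ for $k\in G$, and $\tilde d_{jk}=0$ for inactive indices. The estimator is
$$\hat f=\sum_k\Big(\frac{2^{-J}}n\sum_{i\le n}\phi_{-J,k}(X_i)\Big)\bar\phi_{-J,k}+\sum_{|j|\le J}\sum_k\tilde d_{jk}\bar\psi_{jk}.$$

Grouping by empirical variance and thresholding negative levels are ideas of [Sar24b, Sar24c]. The rule defining $\hat t$ is a conservative relative of false discovery rate thresholding, which is known to suit several losses at once [ABDJ06].

## 3. Classes of functions

Except for $\mathcal V^s_A$, the classes below are those of [Sar24c].

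### 3.1. Smoothness

The strong Besov class $\mathcal B^\alpha_{p,\infty}(R)$ consists of the integrable $f$ such that $\|d_{j\cdot}\|_p\le Rh^{\alpha-1/p}$ for all $j\ge0$. The weak class $\mathcal{WB}^\alpha_{p,\infty}(R)$ is defined in the same way with $\|x\|_{p,\infty}=\sup_{t>0}t\,|\{k:|x_k|\ge t\}|^{1/p}$. The two coincide when $p=\infty$. In both classes, ordering the coefficients shows that for $j\ge0$, $0<q<p$ and $H\subset\mathbb Z$ finite,
$$h\sum_{k\in H}|d_{jk}|^q\le C(h|H|)^{1-q/p}(Rh^\alpha)^q.\tag{3}$$

### 3.2. Shape

A function $g\ge0$ on $(0,\infty)$ is $1$-monotone if it is non-increasing. For an integer $s\ge2$, it is $s$-monotone if $(-1)^lg^{(l)}$ is non-negative, non-increasing and convex for $0\le l\le s-2$. For $a\le b$, the class $\mathcal M^s(a,b)$ consists of the densities whose tails $f(a-\cdot)$ and $f(b+\cdot)$ are $s$-monotone.

Let $\mathcal V^s_A(a,b)$ be the set of densities for which each tail $g$ is an $(s-1)$-fold primitive of a function $g^{(s-1)}$, and
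$$g(x+u)\le Ag(x),\qquad\operatorname{Var}\big(g^{(s-1)};[x+u,\infty)\big)\le Au^{1-s}g(x)\qquad(x,u>0).\tag{4}$$
Here Var is the total variation. If $g$ is $s$-monotone, then $(-1)^{s-1}g^{(s-1)}$ is non-negative and non-increasing, and Taylor's formula at $x+u$ gives $g(x)\ge|g^{(s-1)}(x+u)|u^{s-1}/(s-1)!$. Hence $\mathcal M^s(a,b)\subset\mathcal V^s_{(s-1)!}(a,b)$. Condition (4) also allows tails such as $x^{-1/\theta}(2+\sin(\omega\log x))$, $x\ge1$, which are not eventually monotone when $\omega$ is large.

### 3.3. Tail dominance

Let $F_{jk}$ be the mass of the cell $[h(k-1/2),h(k+1/2)]$. We write $f\in\mathcal{WT}_\theta(M)$ if
$$|\{k:F_{jk}\ge t\}|\le Mt^{-\theta}2^{j(1-\theta)}\qquad(j\ge0,\ t>0).$$
We write $f\in\mathcal{WT}_\theta(a,b,M)$ if this holds when only the cells contained in $(-\infty,a]$ or in $[b,\infty)$ are counted. Set
$$\mathscr F=\mathcal{WB}^\alpha_{p,\infty}(R)\cap\mathcal{WT}_\theta(M_1)\cap\mathcal{WT}_\theta(a,b,M_2)\cap\mathcal M^s(a,b),$$
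and define $\mathscr F_A$ by using $\mathcal V^s_A(a,b)$ in place of $\mathcal M^s(a,b)$. Their *strong versions* use $\mathcal B^\alpha_{p,\infty}(R)$. We assume
$$1\le M_2\le M_1\le M_2+(b-a+2)^{1-\theta}.\tag{5}$$
For $M_1,M_2\ge1$ this is no restriction, since lowering one of them to achieve (5) leaves the class unchanged [Sar24c, Proposition 4].

## 4. Main results

### 4.1. More smoothness than shape

Let $s<\alpha$, and put
$$\theta_0=\frac{\alpha}{(2\alpha+1)/r-1/p},\qquad D=1+\alpha+s+(2\alpha+1)s\theta-(2s+1)\theta/p .$$
The inequality $r<\bar r$ means that $1/\theta_0>(1/p-\alpha)_+$. When $\theta>\theta_0$, define
$$\gamma=\frac{\alpha+\alpha s\theta-s\theta/p-(\alpha-s)\theta/r}{D},$$
$$\beta_1=\frac{1+s+s\theta-(2s+1)\theta/r}{D},\qquad\beta_2=\frac{\alpha s-(s+1)/p+(1+\alpha+s)/r}{D}.$$
The two rates are
$$\rho_n=\begin{cases}R^{\frac1{2\alpha+1}}\big(M_1^{(1/\theta_0-1)/(1-\theta)}/n\big)^{\frac\alpha{2\alpha+1}}&\text{if }\theta<\theta_0,\\[2pt] R^{\frac1{2\alpha+1}}\big(M_2^{1/\theta}/n\big)^{\frac\alpha{2\alpha+1}}\,\nu_n&\text{if }\theta=\theta_0,\\[2pt] R^{\beta_1}M_2^{\beta_2}n^{-\gamma}&\text{if }\theta>\theta_0,\end{cases}\qquad\rho_n'=M_2^{\frac{s+1/r}{2s\theta+1}}\,n^{-\frac{1+s\theta-\theta/r}{2s\theta+1}}.$$
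Here $\nu_n=(\log n)^{1/r}$, except for the strong version with $p=r$, where $\nu_n=(\log n)^{2\alpha/(r(2\alpha+1))}$.

**Theorem 1.** *Let $1\le s<\alpha<\tau$, $p\in(0,\infty]$, $\theta\in(0,1)$, $R>0$, $A\ge1$ and $a\le b$. Assume (1) and (5). For either version of the class and $n$ large,*
$$\sup_{f\in\mathscr F_A}\mathbb E\|\hat f-f\|_r\le C(\rho_n+\rho_n')$$
*if $\theta_0<1$, which is always the case when $r=1$. If $\theta_0\ge1$, the same bound holds with $C'$ in place of $C$.*

**Theorem 2.** *Under the same assumptions, suppose that $a<b$, $M_2\ge8$ and $R\ge R_0$, where $R_0$ depends only on the exponents, the wavelets and $b-a$. For either version of the class and $n$ large,*
$$\inf_{\tilde f}\sup_{f\in\mathscr F}\mathbb E\|\tilde f-f\|_r\ge c(\rho_n+\rho_n'),$$
*where the infimum is over all estimators.*

For $r=1$, Theorem 1 gives the bound of [Sar24c, Theorem 6] on a larger class, with the smaller radius $M_2$ in place of $M_1$ at $\theta=\theta_0$. Theorem 2 shows that both logarithmic factors of that theorem are necessary, and so is its second term. For example, if $r=s=1$, $\alpha=4$, $p=1/3$ and $\theta=3/4$, then $\gamma=5/12$, but the minimax rate is exactly $n^{-2/5}$. The term $\rho_n'$ arises because the Besov classes of Section 3.1 put no constraint on negative levels.

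The weak and strong classes have the same minimax rate, except when $p=r=2\theta$. There the powers of $\log n$ differ.

### 4.2. At least as much shape as smoothness

**Theorem 3.** *Replace the condition $1\le s<\alpha<\tau$ in Theorem 1 by $0<\alpha\le s<\tau$. Then, for $n$ large,*
$$\sup_{f\in\mathscr F_A}\mathbb E\|\hat f-f\|_r\le C'n^{-\alpha/(2\alpha+1)}.$$

We finally consider a pure shape constraint. For $v\in(1,\infty]$, $\theta\in(0,1)$ and $L,M\ge1$, let $\mathcal S$ be the set of $f\in\mathcal M^s(a,a)$ such that
$$f(x)\le\min\{L^{1+1/v}|x-a|^{-1/v},\ M^{1/\theta}|x-a|^{-1/\theta}\}\qquad(x\ne a).$$
Inequality (25) of [Sar24c] bounds the $\mathbb L^1$ risk on $\mathcal S$ by $C\log(eLM)\,n^{-s/(2s+1)}$. That paper asks why the power of the logarithm differs from the power $1/3$ known for bounded, compactly supported unimodal densities [Bir87]. The correct power is $s/(2s+1)$, and a wavelet estimator attains it.

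**Theorem 4.** *Let $1\le s<\tau$. For $n$ large,*
$$\sup_{f\in\mathcal S}\mathbb E\|\hat f-f\|_1\le C\big(\log(eLM)/n\big)^{s/(2s+1)}.$$
*If $LM$ exceeds a constant depending only on $\theta$, the minimax $\mathbb L^1$ risk on $\mathcal S$ is at least $c(\log(eLM)/n)^{s/(2s+1)}$ for $n$ large.*

## 5. Proofs of the upper bounds

### 5.1. Preliminary results

The lemmas of this section are proved in Section 5.4. For a group $G=G_{j,y}$ and $H\subset G$, put
$$e_{j,y}=\sum_{k\in G}(\tilde d_{jk}-d_{jk})\bar\psi_{jk},\qquad E_{j,y}^r=h\sum_{k\in G}|\tilde d_{jk}-d_{jk}|^r,\qquad K(H)=\sum_{k\in H}\min\{1,|d_{jk}|/\sigma\}^r .$$
By (2), $\|e_{j,y}\|_r\le CE_{j,y}$.

**Lemma 1.** *For every density $f$ there is an event $\mathcal A$, with $\mathbb P(\mathcal A^c)\le Ce^{-c\Lambda}$, on which the following holds. Inactive indices satisfy $m_{jk}\le2\Lambda/(nh)$. Indices of $G=G_{j,y}$ satisfy $y/4<m_{jk}\le2y$. For all $r\ge1$ and $\epsilon\in(0,1)$,*
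$$E_{j,y}^r\le C_{r,\epsilon}\,h\sigma^rK(G)^{1-\epsilon}\big(|G|+\Lambda^{1+r/\epsilon}\big)^\epsilon.\tag{6}$$

An index is *inner* if $I_{jk}$ meets $[a,b]$, and *outer* otherwise. Each level has at most $C(1+(b-a)/h)$ inner indices. Write $T_y=M_2y^{-\theta}$. The next two lemmas adapt Proposition 5, Lemma 6 and Lemma 2 of [Sar24c].

**Lemma 2.** *Let $f\in\mathscr F_A$. Outside $[a,b]$, $f(x)\le A(M_2/\operatorname{dist}(x,[a,b]))^{1/\theta}$. The set $H=\{k:m_{jk}>y/4\}$ satisfies*
$$h|H|\le C(h+b-a+T_y),\qquad h|H|\le C\|f\|_v^vy^{-v}\quad(1\le v<\infty),$$
*and also $h|H|\le CM_1y^{-\theta}$ if $j\ge0$.*

**Lemma 3.** *Let $f\in\mathcal V^s_A(a,b)$ with $s<\tau$, and let $y>0$. If $H$ is a set of outer indices of level $j$ with $m_{jk}\le2y$, then $\sum_{k\in H}|d_{jk}|\le Cy$. If moreover $H\subset G_{j,y}$, then $K(H)\le C(nhy)^{1/(2s)}$.*

We call a term *negligible* if it is at most $C'n^{-\alpha/(2\alpha+1)-\delta}$ for some $\delta>0$.

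**Lemma 4.** *Under the assumptions of Theorem 1 or 3, $\|f\|_v\le C'$ whenever $1\le v<\infty$ and $1/v>1/p-\alpha$. Moreover, up to a negligible term,*
$$\mathbb E\|\hat f-f\|_r\le\mathbb E\Big[\Big\|\sum_{j,y}e_{j,y}\Big\|_r\mathbf 1_{\mathcal A}\Big].$$

The following quantities govern both the upper and the lower bounds. On a set of length $T$ where the density has height $y$, the stochastic error at bandwidth $h$ is of order
$$V(y,T,h)=T^{1/r}\sqrt{y/(nh)}.$$
Smoothness and shape lead respectively to the bandwidths
$$h_B=\Big(\frac{yT^{2/p}}{nR^2}\Big)^{1/(2\alpha+1)},\qquad h_S=T(nyT)^{-1/(2s+1)}.$$
The values of $V$ at $h_B$, $h_S$ and $1$ are
$$B(y,T)=R^{\frac1{2\alpha+1}}\big(yT^{1/\theta_0}/n\big)^{\frac\alpha{2\alpha+1}},\quad S(y,T)=T^{1/r}y\,(nyT)^{-\frac s{2s+1}},\quad U(y,T)=T^{1/r}\sqrt{y/n}.$$

**Lemma 5.** *Work on $\mathcal A$, under the assumptions of Theorem 1 or 3, with $\epsilon$ small enough. Fix $y$ and $T,T'>0$. For $j$ in a set $\mathcal J$, let $H_j\subset G_{j,y}$ satisfy $h|H_j|\le CT$. Then*
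$$\sum_{j\in\mathcal J}\sigma_{j,y}\,(hK(H_j))^{(1-\epsilon)/r}\,T'^{\,\epsilon/r}\le C(T'/T)^{\epsilon/r}\,Q$$
*for each of the following choices:*

- *$Q=U(y,T)$, if all $j\in\mathcal J$ are negative;*
- *$Q=B(y,T)$, if all $j\in\mathcal J$ are non-negative;*
- *$Q=S(y,T)$, if the $H_j$ consist of outer indices and $r<2+1/s$.*

*In the last case, $s$ may be replaced by any real number in $(0,s]$.*

The last lemma is a special case of real interpolation between Lebesgue spaces [BL76]. It will give the exact power of the logarithm.

**Lemma 6.** *Let $1\le r_0<r<r_1$, $\lambda>1$ and $t_i=t_0\lambda^i$ with $t_0>0$. Suppose that $\|g_i\|_{r'}\le t_i^{1/r'-1/r}$ for $1\le i\le N$ and $r'\in\{r_0,r_1\}$. Then $\|\sum_ig_i\|_r\le CN^{1/r}$, where $C$ depends only on $r_0,r,r_1,\lambda$.*

### 5.2. Proofs of Theorems 1 and 3

We first assume $s<\alpha$. Along the curve $T=T_y$,
$$B^{2\alpha+1}=RM_2^{\alpha/\theta}n^{-\alpha}T^{\kappa_1},\quad S^{2s+1}=M_2^{(s+1)/\theta}n^{-s}T^{-\kappa_2},\quad U=M_2^{1/(2\theta)}n^{-1/2}T^{1/r-1/(2\theta)},\tag{7}$$
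where $\kappa_1=\alpha(1/\theta_0-1/\theta)$ and $\kappa_2=s+(s+1)/\theta-(2s+1)/r>0$.

We have $U=S=\rho'_n$ at $T=(M_2n^\theta)^{1/(2s\theta+1)}$. If $\theta>\theta_0$, eliminating $T$ shows that $B$ and $S$ cross at the value $\rho_n$. In that case $D=\theta((2\alpha+1)\kappa_2+(2s+1)\kappa_1)>0$ and
$$\gamma=\frac{\alpha\kappa_2+s\kappa_1}{(2\alpha+1)\kappa_2+(2s+1)\kappa_1}<\frac\alpha{2\alpha+1}.$$
Summing geometric series on both sides of the crossing points gives
$$\sum_{y\in2^{\mathbb Z}}\min\{U,S\}(y,T_y)\le C\rho_n'\ \text{ if }\theta>r/2,\qquad\sum_{y\in2^{\mathbb Z}}\min\{B,S\}(y,T_y)\le C\rho_n\ \text{ if }\theta>\theta_0.\tag{8}$$

By Lemma 4, it suffices to bound $\|\sum e_{j,y}\|_r$ on $\mathcal A$. Fix a small $\epsilon$, depending only on the exponents. Put $\ell=b-a+1$ and $\Omega=e^{\sqrt{\log n}}$.

*Step 1: small groups.* Suppose that $\max\{1,T_y\}\le h\Omega$. Lemma 2 gives $|G_{j,y}|\le C\ell\Omega$. Since $y\le2/h$ and $h\ge1/\Omega$, (6) gives
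$$E_{j,y}\le n^{o(1)}h^{1/r-1}n^{-1/2}\le n^{-1/2+o(1)}.$$
The total over these groups is negligible, and we discard them from now on. For the remaining groups and $n$ large,
$$h\Lambda^{1+r/\epsilon}\le h\Omega\le\max\{1,T_y\}.$$
Thus (6) can be summed by Lemma 5 whenever $h|G_{j,y}|+\max\{1,T_y\}\le CT'$.

The quantity $K(G)^{(1-\epsilon)/r}$ is at most the sum of the same quantities for the inner and the outer indices of $G$. We may therefore split the bound on $E_{j,y}$ into an inner and an outer part.

*Step 2: negative levels.* Here $T_y>h\Omega\ge\Omega$. For $n$ large, this implies $y\le1$ and $h|G_{j,y}|\le CT_y$. There are at most $C'$ inner indices. Using $|G|\le2Wn$ in (6), each inner part is at most $C'n^{-1/2+\epsilon}$, so their total is negligible.

For the outer parts, apply Lemma 5 with $T=T'=T_y$. If $\theta\le r/2$, then $U(y,T_y)\le C'n^{-1/2}$ and the total is negligible. If $\theta>r/2$, then $r<2$, so both $U$ and $S$ are available. By (8), the total is at most $C\rho_n'$.

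*Step 3: non-negative levels when $\theta<\theta_0$.* Suppose first that $\theta_0<1$. Put
$$T_*=M_1^{1/(1-\theta)},\qquad T=\min\{M_1y^{-\theta},1/y\},\qquad T'=\max\{T,T_*\}.$$
Lemma 2 gives $h|G_{j,y}|\le CT$, and $M_2\le M_1$ gives $\max\{1,T_y\}\le T'$. By Lemma 5 with $Q=B$,
$$\sum_{j\ge0}E_{j,y}\le C\rho_n\times\begin{cases}(yT_*)^{(1-\theta/\theta_0)\alpha/(2\alpha+1)}&\text{if }yT_*\le1,\\(yT_*)^{\epsilon/r-(1/\theta_0-1)\alpha/(2\alpha+1)}&\text{if }yT_*>1.\end{cases}$$
The sum over $y$ is at most $C\rho_n$.

If $\theta_0\ge1$, condition (1) provides $v>\theta_0$ with $1/v>(1/p-\alpha)_+$. Lemma 4 gives $\|f\|_v\le C'$. The same argument with $T=\min\{y^{-\theta},y^{-v}\}$ and $T'=\max\{T,1\}$ gives the total $C'n^{-\alpha/(2\alpha+1)}$.

*Step 4: non-negative levels when $\theta\ge\theta_0$.* Now $\theta_0<1$, whence $r<2+1/\alpha<2+1/s$. Also $n^{-\alpha/(2\alpha+1)}=o(\rho_n)$. Put $y_1=\ell^{-1/\theta}$. When $y\le y_1$, we have $T_y\ge\ell$ and $h|G_{j,y}|\le CT_y$. We apply Lemma 5 three times.

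- For $y>y_1$, take $T=1/y$ and $T'=C'$. The total is at most $C'\sum_{y>y_1}y^{\epsilon/r}B(y,1/y)\le C'n^{-\alpha/(2\alpha+1)}$.
- For the inner parts with $y\le y_1$, take $T=\ell$ and $T'=T_y$. The total is at most $C'\sum_{y\le y_1}y^{-\theta\epsilon/r}B(y,\ell)\le C'n^{-\alpha/(2\alpha+1)}$.
- For the outer parts with $y\le y_1$, take $T=T'=T_y$. The height $y$ contributes at most $C\min\{B,S\}(y,T_y)$.

If $\theta>\theta_0$, (8) completes the proof.

*Step 5: the critical case $\theta=\theta_0$.* By (7), $B(y,T_y)$ equals $B_0=R^{1/(2\alpha+1)}(M_2^{1/\theta}/n)^{\alpha/(2\alpha+1)}$ for every $y$. The sum of $S(y,T_y)$ over $y<n^{-C}$ is negligible for a suitable $C$. It remains to treat a set $Y$ of at most $C\log n$ consecutive dyadic heights, all at most $y_1$.

Let $g_y=\sum_{j\ge0}e_{j,y}$. This function does not depend on the loss. Lemmas 1 and 5 therefore apply to it with any fixed $r'\in[1,\bar r)$, and give
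$$\|g_y\|_{r'}\le CB_0T_y^{1/r'-1/r}.$$
Lemma 6 if $r>1$, or the triangle inequality if $r=1$, yields $\|\sum_{y\in Y}g_y\|_r\le CB_0(\log n)^{1/r}$.

Consider finally the strong version with $p=r$, so that $\theta=r/2$. Put $Z(h)=(M_2\log n)^{1/r}(nh)^{-1/2}$. At each level,
$$\sum_{y\in Y}\sigma_{j,y}^rT_y\le CZ(h)^r,\qquad\sum_{y\in Y}h\sigma_{j,y}^rK(G_{j,y})\le C\min\{Z(h),Rh^\alpha\}^r .$$
By (2), (6) and Hölder's inequality,
$$\Big\|\sum_{y\in Y}e_{j,y}\Big\|_r\le C\min\{Z(h),Rh^\alpha\}^{1-\epsilon}Z(h)^\epsilon.$$
These terms decrease geometrically on both sides of the solution of $Z(h)=Rh^\alpha$, where both sides equal $\rho_n$. This proves Theorem 1.

For Theorem 3, repeat Steps 1–4, using Lemma 5 with $\alpha$ in place of $s$. The bound $S$ was only used when $r<2+1/\alpha$ and $y\le1$. It now equals $C'n^{-\alpha/(2\alpha+1)}$ times a positive power of $y$. Summing it over $y\le1$ replaces both (8) and Step 5. ∎

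### 5.3. Proof of the upper bound in Theorem 4

Here $r=1$ and each level has at most $2W$ inner indices. The father wavelet term and the event $\mathcal A^c$ cost $O(n^{-1/2})$, as in the proof of Lemma 4. By Lemma 3, the inactive indices cost at most $C\Lambda/n$ per level. Since $m_{jk}\le C'h^{-1/v}$, the same lemma bounds the contribution of a level $j>J$ by $C'h^{1-1/v}$.

Let $T(y)$ be the length of $\{f>y/(8W)\}$. By unimodality, $h|G_{j,y}|\le C(h+T(y))$ on $\mathcal A$. The groups with $T(y)\le h\Omega$ cost $n^{-1/2+o(1)}$, by (6) and $h\sigma\le Cn^{-1/2}$. For the others, $K(G_{j,y})\le C(nhy)^{1/(2s)}$, inner indices included. This is the only property used for the choice $Q=S$ in the proof of Lemma 5, so
$$\sum_jE_{j,y}\le C(yT(y))^{(s+1)/(2s+1)}n^{-s/(2s+1)}.$$

We have $\sum_yyT(y)\le16W$ and $yT(y)\le CMy^{1-\theta}$. If $v<\infty$, then $yT(y)\le CL^{v+1}y^{1-v}$. If $v=\infty$, then $T(y)=0$ for $y\ge8WL$. Outside a set of $C\log(eLM)$ heights, the sum of $(yT(y))^{(s+1)/(2s+1)}$ is therefore at most $C$. On that set, Hölder's inequality bounds it by $C(\log(eLM))^{s/(2s+1)}$. ∎

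### 5.4. Proofs of the lemmas of Section 5.1

*Proof of Lemma 1.* Let $\mu_{jk}=\mathbb EN_{jk}=nhm_{jk}$, so that $\sum_k\mu_{jk}=2Wn$. Chernoff's bounds give
$$\mathbb P\big(N_{jk}\notin[\mu_{jk}/2,2\mu_{jk}]\big)\le2e^{-\Lambda/64}\ \text{ if }\mu_{jk}\ge\Lambda/8,\qquad\mathbb P(N_{jk}\ge\Lambda)\le e\mu_{jk}(e/8)^{\Lambda-1}\ \text{ otherwise}.$$
The first case concerns at most $16Wn$ indices per level. A union bound proves the assertions on $m_{jk}$. We now condition on $X_{n+1},\dots,X_{2n}$ and assume that these assertions hold.

Fix a group $G$ of size $N$, and let $\xi_k=(\hat d_{jk}-d_{jk})/\sigma$. We claim that, with probability at least $1-Ce^{-c\Lambda}$,
$$\max_{k\in G}|\xi_k|\le\Lambda,\qquad|\{k\in G:|\xi_k|>t\}|\le Ne^{-t}+\Lambda\quad(t=1,\dots,\Lambda).\tag{9}$$
A Poisson variable of mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. It thus suffices to prove the claim when $X_1,\dots,X_n$ is replaced by a Poisson process of intensity $nf$.

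We have $nhy\ge1$ and $m_{jk}\le2y$. Campbell's formula and the inequality $e^x-1-x\le x^2$ for $|x|\le1$ give $\mathbb Ee^{\pm5\xi_k}\le e^2$. Hence $\mathbb P(|\xi_k|>t)\le e^{-t}/2$ for $t\ge1$, which controls the maximum. Within a residue class of $k$ modulo $2W$, the $\xi_k$ are independent. The number $Z$ of exceedances of $t$ in such a class satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
$$\mathbb P\big(Z>2\mathbb EZ+\Lambda/(2W)\big)\le e^{-\Lambda/(2W)}.$$
Summing over the classes and over $t$ proves the claim. Let $\mathcal A$ be the event on which the assertions on $m_{jk}$ hold and (9) holds for every group.

It remains to deduce (6) from (9). Put $u_k=d_{jk}/\sigma$, $K=K(G)$ and
$$z_k=\min\{|u_k|,3\hat t\},\qquad z'_k=|\xi_k|\mathbf 1\{|\xi_k|>\hat t\}.$$
Then $|\tilde d_{jk}-d_{jk}|/\sigma\le z_k+3z_k'$. Indeed, if $|\xi_k|>\hat t$, the left side is at most $2\hat t+|\xi_k|$. If $|\xi_k|\le\hat t$, a retained coefficient has $|u_k|>\hat t\ge|\xi_k|$, and a discarded one has $|u_k|\le3\hat t$.

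Each of the vectors $x=z$ and $x=z'$ has the following two properties.

(a) Its entries are at most $3\Lambda$, and $|\{k:x_k>3t\}|\le3(Ne^{-t}+\Lambda)$ for $t=1,\dots,\Lambda$. For $z'$, this follows from (9). For $z$, the set is empty if $t\ge\hat t$. If $t<\hat t$, each of its elements satisfies $|\xi_k|>t$ or $|\hat d_{jk}|>2t\sigma$, and we use (9) and the minimality of $\hat t$.

(b) At most $K$ entries exceed $1$. This is clear for $z$. If $\hat t=\Lambda$, then $z'=0$. Otherwise, the definition of $\hat t$ and (9) give
$$K\ge|\{k:|u_k|>\hat t\}|>Ne^{-\hat t}+\Lambda\ge|\{k:z'_k\ne0\}|.$$

By (a), $\sum_kx_k^{r/\epsilon}\le C(N+\Lambda^{1+r/\epsilon})$. By (b) and Hölder's inequality,
$$\sum_{x_k>1}x_k^r\le CK^{1-\epsilon}(N+\Lambda^{1+r/\epsilon})^\epsilon.$$
The other entries contribute at most $K\le K^{1-\epsilon}N^\epsilon$. This proves (6). ∎

*Proof of Lemma 2.* If $f(b+u)>y$, then $f>y/A$ on $(b,b+u)$. At least $2^ju-2$ cells inside this interval have mass at least $hy/A$, so $2^ju-2\le2^jM_2(y/A)^{-\theta}$. Letting $j\to\infty$ gives the pointwise bound. The left tail is symmetric.

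If $k\in H$, then $f>y/(8W)$ somewhere on $I_{jk}$. This interval is therefore within distance $CT_y$ of $[a,b]$, which gives the first count. The second follows from $h\sum_km_{jk}^v\le C\|f\|_v^v$. For the third, one of the $2W+1$ cells covering $I_{jk}$ has mass at least $chy$, and each cell is used by at most $2W+1$ indices. ∎

*Proof of Lemma 3.* By symmetry, we may assume that all the $I_{jk}$, $k\in H$, lie in $(b,\infty)$. Let $k_0=\min H$ and choose $x_0\in I_{jk_0}$ with $f(x_0)\le y$. The vanishing moments of $\psi$ and Taylor's formula give
$$|d_{jk}|\le Ch^{s-1}\operatorname{Var}(f^{(s-1)};I_{jk})\qquad(k\ge k_0).$$
Let $u\ge1$ be an integer. For $k\ge k_0+2W+u$, we have $I_{jk}\subset[x_0+uh,\infty)$. By (4) and bounded overlap, the sum of $|d_{jk}|$ over these $k$ is at most $Cyu^{1-s}$.

Taking $u=1$ and using $|d_{jk}|\le Cy$ on $H$ proves the first assertion. Also,
$$K(H)\le2W+u+C(y/\sigma)u^{1-s}.$$
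The choice $u=\lceil(nhy)^{1/(2s)}\rceil$ proves the second, as $nhy\ge1$. ∎

*Proof of Lemma 4.* Let $1\le v<\infty$ with $1/v>1/p-\alpha$. Choose $q<\min\{p,v\}$ such that $\alpha-1/q+1/v>0$. If $j\ge0$ and $h|H|\le C'$, then (3) gives
$$h\sum_{k\in H}|d_{jk}|^q\le C'h^{\alpha q},\qquad\text{hence}\qquad h\sum_{k\in H}|d_{jk}|^v\le C'h^{v(\alpha-1/q+1/v)}.\tag{10}$$
Apply this to the indices for which $I_{jk}$ meets $[a-1,b+1]$. The others are outer and satisfy $m_{jk}\le C'$ by Lemma 2, so they contribute at most $C'h$ by Lemma 3. Level $j$ of the expansion of $f$ thus has $\mathbb L^v$ norm at most $C'2^{-j\delta}$ for some $\delta>0$. It follows that $\|f\|_v\le C'$.

By (1), we can choose $q<\min\{p,r\}$, close to this minimum, such that
$$(2\alpha+1)/r>1/q+\alpha(1/q-\alpha)_+.\tag{11}$$
(When $p>r$, note that (11) holds at $q=r$.) Put $\alpha'=\alpha-1/q+1/r$ and $\mu=1+\alpha-1/q$. Inequality (11) implies $(\alpha+1)/q<\alpha^2+(2\alpha+1)/r$. This gives $\mu>0$ and $\alpha'/\mu>\alpha/(2\alpha+1)$. In particular $\alpha'>0$, so the first paragraph applies with $v=r$, and the levels $j>J$ are negligible.

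We always have $\|\hat f\|_r\le CJ2^J$, so the contribution of $\mathcal A^c$ is negligible.

The error in the father wavelet term is at most $C$ times the sum of the absolute errors of the empirical masses of the intervals $[2^Jk,2^J(k+1))$. At most $C'$ of them are within distance $2^J$ of $[a,b]$, and each costs at most $n^{-1/2}$ in expectation. The others cost at most twice their total mass, which is at most $C'2^{-J(1/\theta-1)}$.

It remains to bound the inactive coefficients on $\mathcal A$. Put $\zeta=\Lambda/n$. These coefficients are at most $C\zeta/h$ in absolute value. By Lemma 3, the absolute values of the outer ones also sum to at most $C\zeta/h$. A negative level therefore costs at most $C'h^{1/r-1}\zeta\le C'\zeta$.

At a level $j\ge0$, the inactive outer indices with $|d_{jk}|\le\zeta$ cost at most $C\zeta$. The remaining inactive indices form a set $H$ with $h|H|\le C'$. By (10),
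$$h\sum_{k\in H}|d_{jk}|^r\le C'\min\big\{(\zeta/h)^r,\ (\zeta/h)^{r-q}h^{\alpha q},\ h^{r\alpha'}\big\}.$$
Use the first term for $h\ge\zeta^{1/(\alpha+1)}$ and the third for $h\le\zeta^{1/\mu}$. In between, use the second, which is monotone in $h$ and agrees with the other two at the respective endpoints. Each level costs at most $C'(\zeta^{\alpha/(\alpha+1)}+\zeta^{\alpha'/\mu})$, and the sum over the levels is negligible. ∎

*Proof of Lemma 5.* Since $hK(H_j)\le CT$, each term is at most $C(T'/T)^{\epsilon/r}V(y,T,h)$. Summing over $h>1$ gives the first case.

In the second case, take $q$ as in (11). By (3),
$$hK(H_j)\le CT\big(Rh^\alpha T^{-1/p}/\sigma\big)^q\le CT(h/h_B)^{q(\alpha+1/2)}.$$
In the third case, Lemma 3 gives
$$hK(H_j)\le Ch(nhy)^{1/(2s)}=CT(h/h_S)^{1+1/(2s)}.$$
This remains true for smaller $s$, because $nhy\ge1$.

In both cases $hK(H_j)\le CT\min\{1,(h/h_*)^\omega\}$, where $h_*$ is $h_B$ or $h_S$, and $\omega>r/2$. Choose $\epsilon$ such that $(1-\epsilon)\omega>r/2$. Since $V$ is proportional to $h^{-1/2}$, the resulting bounds decrease geometrically on both sides of $h_*$. ∎

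*Proof of Lemma 6.* Let $g^*$ be the decreasing rearrangement of $g=\sum_ig_i$, and put $\delta=\min\{1/r_0-1/r,\,1/r-1/r_1\}$. For $m\in\mathbb Z$, Markov's inequality gives
$$g^*(2t_m)\le t_m^{-1/r_0}\sum_{i\le m}\|g_i\|_{r_0}+t_m^{-1/r_1}\sum_{i>m}\|g_i\|_{r_1}\le t_m^{-1/r}x_m,\qquad x_m=\sum_{i=1}^N\lambda^{-\delta|i-m|}.$$
The $x_m$ are bounded by $C$ and their sum is at most $CN$. Hence $\|g\|_r^r\le C\sum_mt_m\,g^*(2t_m)^r\le CN$. ∎

## 6. Proofs of the lower bounds

### 6.1. A family of perturbations

We perturb a density by dual wavelets, at a level that may vary from one interval to another. By biorthogonality, we then know exactly how its coefficients change.

Let $f_0$ be a density, and let $\Delta_i$ be finitely many disjoint open intervals of lengths $T_i$, with $f_0\ge c_0y_i$ on $\Delta_i$. Let $h_i=2^{-j_i}$ satisfy $1/(ny_i)\le h_i\le T_i/(8W)$. Let $H_i$ be the set of $k\in2W\mathbb Z$ such that the closure of $I_{j_ik}$ lies in $\Delta_i$. Then $T_i/(4Wh_i)\le|H_i|\le T_i/h_i$. For $\omega_{ik}\in\{0,1\}$, put
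$$f_\omega=f_0+\eta\sum_i\sqrt{\frac{y_i}{nh_i}}\sum_{k\in H_i}\omega_{ik}\bar\psi_{j_ik}.$$

**Lemma 7.** *If $\eta$ is small enough, depending only on $c_0$ and the wavelets, the $f_\omega$ are densities with $f_0/2\le f_\omega\le2f_0$, and*
$$\inf_{\tilde f}\max_\omega\mathbb E_\omega\|\tilde f-f_\omega\|_r\ge c\eta\Big(\sum_iV(y_i,T_i,h_i)^r\Big)^{1/r}.$$
*Moreover:*

*(a) If $s<\tau$, $h_i\ge h_S(y_i,T_i)$, and $(-1)^lf_0^{(l)}\ge c_0y_iT_i^{-l}$ on $\Delta_i$ for $0\le l\le s$, then $(-1)^lf_\omega^{(l)}\ge0$ on $\Delta_i$ for $0\le l\le s$.*

*(b) If $h_i\ge h_B(y_i,T_i)$, the coefficients added on $\Delta_i$ are at most $\eta Rh_i^\alpha T_i^{-1/p}$. Their $\ell^p$ norm is thus at most $\eta Rh_i^{\alpha-1/p}$.*

*Proof.* The bumps have disjoint supports, zero integral, and size at most $C\eta y_i$. This proves the first assertion. Changing one coordinate of $\omega$ gives a $\chi^2$ divergence at most $C\eta^2/(c_0n)$. For small $\eta$, the two laws of the sample are then within total variation $1/2$.

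We follow Assouad's argument. Replacing an estimator by the nearest $f_{\hat\omega}$ at most doubles its loss. The quantity $\|f_{\hat\omega}-f_\omega\|_r^r$ is a weighted Hamming distance, whose weights have a sum $\Sigma\asymp\eta^r\sum_iV(y_i,T_i,h_i)^r$. Under the uniform prior, each coordinate is wrong with probability at least $1/4$. The distance therefore has mean at least $\Sigma/4$. As it never exceeds $\Sigma$, its $r$-th root has mean at least $\Sigma^{1/r}/4$.

The condition $h\ge h_S$ is equivalent to $\sqrt{y/(nh)}\le y(h/T)^s$. The $l$-th derivative of a bump is then at most $C\eta yT^{-l}$ for $l\le s$, which gives (a). Assertion (b) follows from the definition of $h_B$. ∎

Note that $h_S\le h\le T$ already implies $h\ge1/(ny)$.

### 6.2. Proof of Theorem 2

*The base density.* Put $T_*=M_2^{1/(1-\theta)}$ and $b'=\max\{a,b-1\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,b']$ and to $1$ on $[b,\infty)$. Let $w$ be a smooth density supported in $[b',b]$. Choose $\varsigma>0$, depending only on $\theta$, such that $\varsigma\theta/(1-\theta)\le1$ and $(2\varsigma)^\theta\le1/2$. Define
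$$f_0(x)=\varsigma\chi(x)\Big(\frac{M_2}{2T_*+x-b}\Big)^{1/\theta}+\pi w(x)$$
for $x\ge b'$, and $f_0=0$ elsewhere. The first term has mass at most $1$, so some $\pi\in[0,1]$ makes $f_0$ a density.

Since $M_2^{1/\theta}=T_*^{1/\theta-1}$, we have $|f_0^{(\tau)}(x)|\le C_1(1+|x-b|)^{-1-\tau}$, with $C_1$ independent of $M_2$. The coefficients of $f_0$ are at most $Ch^\tau\sup_{I_{jk}}|f_0^{(\tau)}|$, and $p(1+\tau)>1$ by (1). Hence $f_0\in\mathcal B^\alpha_{p,\infty}(CC_1)$. We take $R_0$ to be a large multiple of $C_1$.

We apply Lemma 7 on intervals $(b+T,b+2T)$ with $T\ge T_*$ and $y=(M_2/T)^{1/\theta}$. On these, $f_0$ satisfies the derivative condition in (a). Thus $f_\omega\in\mathcal M^s(a,b)$ whenever all the bandwidths are at least $h_S$.

Both tail conditions follow from $f_\omega\le2f_0$. To see this, let $t\le1$ and $j\ge0$. Among the cells meeting $[b-1,b]$, at most $\min\{3\cdot2^j,1/t\}\le3t^{-\theta}2^{j(1-\theta)}$ have mass at least $t$. For $x>b$, we have $f_\omega(x)\le2\varsigma(M_2/(x-b))^{1/\theta}$, so there are at most $1+(M_2/2)t^{-\theta}2^{j(1-\theta)}$ further such cells. As $M_2\ge8$,
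$$f_\omega\in\mathcal{WT}_\theta(M_2)\subset\mathcal{WT}_\theta(M_1)\cap\mathcal{WT}_\theta(a,b,M_2).$$

It remains to choose the intervals and the bandwidths. Bandwidths are rounded up to a power of $2$, and $\eta$ is a small constant.

*The term $\rho_n'$.* Use one interval, with $T=(M_2n^\theta)^{1/(2s\theta+1)}$. Then $T\to\infty$ and $h_S=1$. Take $h=2$. The perturbation lies at level $-1$ and changes no coefficient of a non-negative level. Hence $f_\omega$ belongs to both versions of $\mathscr F$, and Lemma 7 gives the lower bound $c\rho_n'$.

*The term $\rho_n$ when $\theta>\theta_0$.* Use one interval, with $T$ at the crossing of $B$ and $S$, and take $h=h_B=h_S$. By (7) and $\alpha>s$, $T\to\infty$. Moreover,
$$T^{1/r-1}(nyT)^{(s+1)/(2s+1)}=nS=n\rho_n\to\infty .$$
Thus $nyT\to\infty$ and $h/T\to0$. Lemma 7 applies, its part (b) gives the Besov condition, and the lower bound is $c\rho_n$.

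*The term $\rho_n$ when $\theta=\theta_0$.* Use all dyadic $T\in[T_*,n^\delta]$, each with its own bandwidth $h_B$. Up to constants and fixed powers of $T$, the bandwidths $h_B$ and $h_S$ equal $n^{-1/(2\alpha+1)}$ and $n^{-1/(2s+1)}$. For a small $\delta>0$ depending only on the exponents, and $n$ large, all these $T$ therefore satisfy $h_S\le h_B\le n^{-\delta}$. Their number $N$ is of order $\log n$, and Lemma 7 gives the lower bound $cB_0N^{1/r}$.

We check the Besov condition. We have
$$h_B^{2\alpha+1}=M_2^{1/\theta}T^{2/p-1/\theta_0}/(nR^2),$$
and $2/p=1/\theta_0$ if and only if $p=r$.

If $p\ne r$, each level is used by at most $C$ intervals. Part (b) of Lemma 7 then gives the strong condition.

If $p=r$, all the intervals use the same level. An added coefficient is at least $t$ only if $T\le(\eta Rh^\alpha/t)^p$. Since the $T$ are dyadic, there are at most $2h^{-1}(\eta Rh^\alpha/t)^p$ such coefficients. This gives the weak condition.

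For the strong version with $p=r$, compute $h_B$ with $RN^{-1/r}$ in place of $R$. This enlarges the bandwidth by a power of $\log n$ only, so Lemma 7 still applies, and (b) now gives the strong condition. The lower bound becomes $cB_0N^{1/r-1/(r(2\alpha+1))}$, which is of order $\rho_n$.

*The term $\rho_n$ when $\theta<\theta_0$.* If $M_1\le2M_2$, use the single interval with $T=T_*$, and $h=h_B$. For $n$ large, $h_S\le h\le T/(8W)$. The lower bound is $cB(1/T_*,T_*)$, which is of order $\rho_n$.

If $M_1>2M_2$, put $T=(M_1/2)^{1/(1-\theta)}-2$. Then $T\asymp M_1^{1/(1-\theta)}$, and $6\le T\le b-a$ by (5). Replace $f_0$ by $T^{-1}w_0((\cdot-a)/T)$, where $w_0$ is a fixed smooth density supported in $[0,1]$ and positive on $[1/3,2/3]$. Its Besov radius is at most $C$, by the same argument as before. Perturb it on the middle third of $[a,a+T]$, with $y=1/T$ and $h=h_B$. The resulting densities vanish outside $[a,b]$. They belong to $\mathcal{WT}_\theta(M_1)$, because
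$$\min\{(T+2)2^j,1/t\}\le(T+2)^{1-\theta}t^{-\theta}2^{j(1-\theta)}.$$
Lemma 7 gives the lower bound $cB(1/T,T)$, again of order $\rho_n$. ∎

### 6.3. Proof of the lower bound in Theorem 4

We may take $a=0$. Put $\lambda=\log(LM)$ and
$$f_0(x)=\frac{\mathbf 1_{x>0}}\lambda\int_{1/M}^Le^{-ux}\,du .$$
This is a density, and $\lambda f_0(x)\le\min\{L,e^{-x/M}/x\}$ for $x>0$. If $\lambda$ exceeds a constant depending on $\theta$, then $2f_0$ satisfies the pointwise bound defining $\mathcal S$.

For each dyadic $T\in[2/L,M]$, restricting the integral to $[1/T,2/T]$ shows that $f_0$ satisfies the condition of Lemma 7(a) on $(T,2T)$, with $y=1/(\lambda T)$. Take $h=h_S$ on each of these intervals. For $n$ large, Lemma 7 applies and all the $f_\omega$ belong to $\mathcal S$. There are at least $c\lambda$ intervals, and each contributes $c\lambda^{-(s+1)/(2s+1)}n^{-s/(2s+1)}$. The total is at least $c(\lambda/n)^{s/(2s+1)}$. ∎
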